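# The Cost of UAP-Invariance: A Sharp Dimension Threshold for Computable Approximation Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A continuous feature map preserves the universal approximation property (UAP) exactly when it is injective. We ask how large an injective model must be to approximate every 1-Lipschitz smooth embedding $[0,1]^d\to\mathbb R^F$ to uniform accuracy $1/n$. Without injectivity, $O(n^d)$ affine pieces suffice. With injectivity, and for $F\ge 7$, we prove that the required size has a computable bound if and only if $2F\ge 3(d+1)$.

Below this threshold, which includes the invertible case $F=d$, the required size eventually exceeds every computable function of $n$. The lower bound applies to ReLU networks with arbitrary real weights, to every effectively parameterized injective architecture, and to the bi-Lipschitz constant of any approximant. It persists when any fixed number of the target's derivatives are bounded. Above the threshold we give an algorithm that produces the approximants, and we show that their number of pieces is still at least exponential when $F<2d$.

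## 1. Introduction

Many learning models have the form $\hat f\circ\phi$, where a *feature map* $\phi:[0,1]^d\to\mathbb R^F$ represents the inputs and $\hat f$ belongs to a fixed model class. Kratsios and Bilokopytov (2020) showed that precomposition with a continuous $\phi$ preserves the UAP precisely when $\phi$ is injective. Learning such a representation therefore leads to the problem

$$
\text{find an injective model }\psi\text{ with }\ \|\psi-\phi\|_\infty\le 1/n. \tag{A}
$$

The Non-Euclidean Upgrading (NEU) meta-algorithm of Kratsios and Hyndman (2021) is built on this problem. It seeks a low-dimensional feature space and a model class meeting three requirements.

- **(R-i)** Every model is injective.
- **(R-ii)** The models approximate every feature map obtained from $x\mapsto(x,0)$ by an ambient isotopy.
- **(R-iii)** The model size needed in (A) can be bounded in advance from $n$ and the regularity of $\phi$.

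Without (R-i), sharp polynomial rates are known (Yarotsky, 2018). With (R-i), there are universality theorems for coupling flows (Teshima et al., 2020) and, when $F\ge 2d+1$, for injective ReLU networks (Puthawala et al., 2022). Rates for invertible models involve further structure. Kratsios and Hyndman treat targets given as compositions of maps that rotate concentric spheres. Jin et al. (2024) assume a Lipschitz bound on the inverse and measure the error in $L^2$.

This paper determines when (R-i) and (R-iii) are compatible. For $F\ge7$ and 1-Lipschitz targets, the results are as follows.

| Feature dimension | Affine pieces needed in (A), in the worst case |
|---|---|
| $F\ge 2d+1$ | $O(n^d)$, by general position |
| $F=2d$ | computably bounded |
| $\tfrac32(d+1)\le F<2d$ | computably bounded, but at least $2^{cn}$ |
| $d\le F<\tfrac32(d+1)$ | eventually larger than every computable function |

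The last row is the main result. In that range the required size is finite for every $n$, but no computable formula bounds it.

The condition $2F\ge3(d+1)$ is the *metastable range* of Haefliger (1963) and Weber (1967). Our upper bound combines theorems of Melikhov (2002) and Čadek et al. (2017) with a compactness argument.

The lower bound draws on several earlier ideas. Nabutovsky (1995) and Freedman and Krushkal (2014) derived non-computable geometric complexity in codimension at most one from the unrecognizability of spheres. Čadek et al. (2014) encoded Diophantine equations by Whitehead products, and we borrow that device. Franek and Krčál (2015) used their result to study robust zeros of maps on simplicial complexes. Filakovský et al. (2020) proposed applying it to embeddability of complexes, although Skopenkov (2020) found a gap in that argument. Borromean-type obstructions outside the metastable range appear in Freedman et al. (1994) and Segal et al. (1998).

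Here the domain is a fixed cube, and every target is an unknotted embedding with bounded derivatives. The new step is a way of folding the cube so that every nearby injective map must exhibit a solution of a prescribed Diophantine system. The folding works in the first dimension outside the metastable range.

### Outline of the Paper

Section 2 defines the complexity measures and states the results we cite. Section 3 presents the threshold and its consequences for learning models. Section 4 concludes. All proofs are in Section 5.

### Notation

We write $I=[0,1]$ and assume $1\le d\le F$. Euclidean spaces carry the maximum norm, and $N_\rho(Z)$ is the closed $\rho$-neighbourhood of $Z$. "PL" means piecewise linear. The *interpolant of mesh $1/\nu$* of a map on $I^d$ is its PL interpolant on the standard triangulation with $d!\,\nu^d$ simplices.

## 2. Preliminaries

### 2.1 Background

#### 2.1.1 Feature Maps and Their Complexity

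For a continuous map $\psi$ on a box, let $\operatorname{pc}(\psi)$ be the least number of affine maps such that $\psi$ agrees with one of them at each point. It is infinite if no finite family suffices. A ReLU network with $N$ neurons has $\operatorname{pc}\le 2^N$, whatever its weights.

Let $\mathcal E_{d,F}$ be the set of 1-Lipschitz smooth embeddings $\phi:I^d\to\mathbb R^F$ with $\phi(0)=0$. The *injective approximation rate* is

$$
\mathcal R_{d,F}(n)=\sup_{\phi\in\mathcal E_{d,F}}\ \min\{\operatorname{pc}(\psi):\ \psi\text{ injective},\ \|\psi-\phi\|_\infty\le 1/n\}.
$$

It is finite, because $\mathcal E_{d,F}$ is totally bounded and sufficiently fine interpolants of a smooth embedding are injective.

Call $\psi$ *coarsely injective* if $\psi(x)\ne\psi(x')$ whenever $\|x-x'\|\ge1/5$. This holds as soon as some decoder, continuous or not, recovers every $x$ from $\psi(x)$ with error less than $1/10$.

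#### 2.1.2 Results from Logic and Topology

We use four known facts, in addition to standard differential topology and homotopy theory.

**(T1)** *Davis–Putnam–Robinson–Matiyasevich theorem* (Matiyasevich, 1993). For each computable $\beta:\mathbb N\to\mathbb N$ there is an integer polynomial $p$ with the following property. For $a\in\mathbb N$ and $b\in\mathbb Z$, the equation $p(a,b,z_1,\dots,z_h)=0$ has an integer solution if and only if $b=\beta(a)$.

**(T2)** (Melikhov, 2002, Criterion 1.7(a+)). A continuous map $I^d\times I^d\to\mathbb R^F\times\mathbb R^F$ is *isovariant* if it commutes with exchanging the factors and the preimage of the diagonal is the diagonal. Let $2F\ge3(d+1)$ and let $f:I^d\to\mathbb R^F$ be continuous. If $f\times f$ is a uniform limit of isovariant maps, then $f$ is a uniform limit of PL embeddings.

**(T3)** (Čadek et al., 2017, Theorem 1.3, with a high-dimensional sphere as base). Let $F\ge3$. Given finite free $\mathbb Z/2$-complexes $A\subseteq X$ with $\dim X\le 2F-3$, it is decidable whether an equivariant simplicial map from $A$ to the antipodal sphere $S^{F-1}$ has a continuous equivariant extension to $X$.

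**(T4)** *Intersection numbers* (see Fulton, 1998, Section 19.1). Let $A,A'$ be closed subpolyhedra of an oriented $p$-manifold. There is a bilinear intersection pairing in Borel–Moore homology,

$$
H^{BM}_a(A)\times H^{BM}_{p-a}(A')\to H^{BM}_0(A\cap A').
$$

On classes of transverse, properly mapped oriented manifolds, it gives the signed number of intersections in each compact component of $A\cap A'$.

### 2.2 Injective Architectures

**Definition (Effective architecture).** An *effective injective architecture* is a sequence of continuous maps

$$
\Psi_J:[-J,J]^{p(J)}\times I^d\to\mathbb R^F,\qquad J=1,2,\dots,
$$

with two properties.

1. Each $\Psi_J(\theta,\cdot)$ is injective.
2. The number $p(J)$, a modulus of continuity of $\Psi_J$, and the values of $\Psi_J$ at rational points to any precision are computable uniformly in $J$.

We call $\Psi_J(\theta,\cdot)$ a *model of size $J$*. The architecture is *universal* if every continuous injection $I^d\to\mathbb R^F$ is a uniform limit of models.

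NEU's reconfiguration networks and the usual coupling flows, precomposed with $x\mapsto(x,0)$, are effective injective architectures. For these, $J$ bounds the depth, the width and the magnitude of the parameters.

## 3. Main Results

### 3.1 The Dimension Threshold

**Theorem 1 (Threshold for computable rates).** *Let $F\ge7$. Then $\mathcal R_{d,F}$ is bounded above by a computable function if and only if $2F\ge3(d+1)$.*

For example, when $d=100$, a computable rate exists exactly for $F\ge152$. Theorem 1 follows from the next two results.

### 3.2 Low-Dimensional Feature Spaces

**Theorem 2 (No computable rate).** *Let $F\ge7$ and $2F<3(d+1)$. Fix $r\ge1$ and a computable $\beta:\mathbb N\to\mathbb N$. For all sufficiently large $n$ there is $\phi\in\mathcal E_{d,F}$ such that:*

1. *all partial derivatives of $\phi$ of order at most $r$ are bounded by $1$;*
2. *$\phi(x)=\Phi(x,0)$ for a diffeomorphism $\Phi$ of $\mathbb R^F$ isotopic to the identity;*
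3. *every continuous, coarsely injective $\psi$ with $\|\psi-\phi\|_\infty\le2/n$ satisfies $\operatorname{pc}(\psi)>\beta(n)$.*

Applying the theorem to $2^\beta$ gives the same conclusion for the number of ReLU neurons. Since only coarse injectivity is needed, the bound also applies to the encoder of an autoencoder with uniform reconstruction error below $1/10$.

### 3.3 High-Dimensional Feature Spaces

**Theorem 3 (A computable rate).** *Let $2F\ge3(d+1)$. There is an algorithm which, given $n$, lists finitely many rational PL embeddings $I^d\to\mathbb R^F$ such that every 1-Lipschitz injection vanishing at $0$ lies within $1/n$ of one of them.*

Crossing the threshold does not immediately restore a polynomial number of pieces.

**Proposition 4 (Exponential and polynomial regimes).** *If $7\le F<2d$, there is $c>0$ with $\mathcal R_{d,F}(n)\ge2^{cn}$ for all large $n$. If $F\ge2d+1$, then $\mathcal R_{d,F}(n)\le d!\,(2n)^d$.*

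### 3.4 Consequences for Learning Models

**Corollary 5 (All architectures have the same threshold).** *Let $F\ge7$ and fix an effective injective architecture.*

1. *If $2F<3(d+1)$, then for every computable $\beta$ and all large $n$, some $\phi\in\mathcal E_{d,F}$ is farther than $1/n$ from every model of size at most $\beta(n)$.*
2. *If $2F\ge3(d+1)$ and the architecture is universal, then the size needed in (A) has a computable bound over $\mathcal E_{d,F}$.*

**Corollary 6 (Conditioning and memorization).** *Let $F\ge7$ and $2F<3(d+1)$, and let $\beta$ be computable. For all large $n$:*

1. *some $\phi\in\mathcal E_{d,F}$ is farther than $1/n$ from every $\beta(n)$-bi-Lipschitz map;*
2. *there are $(2n^2+1)^d$ input-output pairs, generated by a member of $\mathcal E_{d,F}$, that no injective $n$-Lipschitz ReLU network with at most $\beta(n)$ neurons interpolates.*

The first statement assumes no parameterization. A composition of $J$ residual blocks $x+g(x)$ with $\operatorname{Lip}(g)\le1/2$ is $2^J$-bi-Lipschitz. The time-$T$ flow of a 1-Lipschitz vector field is $e^T$-bi-Lipschitz. Hence neither the required depth $J$ nor the required time $T$ has a computable bound, even at unlimited width.

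**Remark (Comparison with NEU).** For outputs in $\mathbb R^D$, NEU takes $F=d+D$. This is below the threshold when $D<(d+3)/2$. The particular feature map $x\mapsto(x,f(x))$ remains easy to approximate injectively. What fails, for $F\ge7$, is a computable rate over all regular feature maps in that dimension.

## 4. Conclusion

For $F\ge7$, quantitative universality among UAP-invariant feature maps is possible exactly when $F\ge\frac32(d+1)$. Below this threshold, any computable uniform rate needs a hypothesis beyond bounds on finitely many derivatives of the target, such as control of its inverse.

The results concern worst-case uniform error. They do not settle the cases below the threshold with $F\le6$. The algorithm of Theorem 3 also gives no explicit growth estimate, so the exact order of $\mathcal R_{d,F}$ for $\frac32(d+1)\le F\le2d$ is not determined here.

## References

- M. Čadek, M. Krčál, J. Matoušek, L. Vokřínek, U. Wagner. Extendability of continuous maps is undecidable. *Discrete Comput. Geom.* 51, 2014.
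- M. Čadek, M. Krčál, L. Vokřínek. Algorithmic solvability of the lifting-extension problem. *Discrete Comput. Geom.* 57, 2017. arXiv:1307.6444.
- M. Filakovský, U. Wagner, S. Zhechev. Embeddability of simplicial complexes is undecidable. *SODA*, 2020.
- P. Franek, M. Krčál. Robust satisfiability of systems of equations. *J. ACM* 62, 2015.
- M. Freedman, V. Krushkal. Geometric complexity of embeddings in $\mathbb R^d$. *Geom. Funct. Anal.* 24, 2014.
- M. Freedman, V. Krushkal, P. Teichner. Van Kampen's embedding obstruction is incomplete for 2-complexes in $\mathbb R^4$. *Math. Res. Lett.* 1, 1994.
- W. Fulton. *Intersection Theory*, 2nd ed. Springer, 1998.
- A. Haefliger. Plongements différentiables dans le domaine stable. *Comment. Math. Helv.* 37, 1963.
- M. Hirsch. *Differential Topology*. Springer, 1976.
- B. Jin, Z. Zhou, J. Zou. On the approximation of bi-Lipschitz maps by invertible neural networks. *Neural Networks* 174, 2024.
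- A. Kratsios, I. Bilokopytov. Non-Euclidean universal approximation. *NeurIPS*, 2020.
- A. Kratsios, C. Hyndman. NEU: A meta-algorithm for universal UAP-invariant feature representation. *J. Mach. Learn. Res.* 22, 2021.
- Yu. Matiyasevich. *Hilbert's Tenth Problem*. MIT Press, 1993.
- S. Melikhov. On maps with unstable singularities. *Topology Appl.* 120, 2002. arXiv:math/0101047.
- A. Nabutovsky. Non-recursive functions, knots "with thick ropes", and self-clenching "thick" hyperspheres. *Comm. Pure Appl. Math.* 48, 1995.
- M. Puthawala, K. Kothari, M. Lassas, I. Dokmanić, M. de Hoop. Globally injective ReLU networks. *J. Mach. Learn. Res.* 23, 2022.
- J. Segal, A. Skopenkov, S. Spież. Embeddings of polyhedra in $\mathbb R^m$ and the deleted product obstruction. *Topology Appl.* 85, 1998.
- A. Skopenkov. Extendability of simplicial maps is undecidable. arXiv:2008.00492, 2020.
- T. Teshima, I. Ishikawa, K. Tojo, K. Oono, M. Ikeda, M. Sugiyama. Coupling-based invertible neural networks are universal diffeomorphism approximators. *NeurIPS*, 2020.
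- C. Weber. Plongements de polyèdres dans le domaine métastable. *Comment. Math. Helv.* 42, 1967.
- D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. *COLT*, 2018.

## 5. Proofs

### 5.1 Technical Lemmas

A *pinned system of order $m$* consists of a partition of $\{1,\dots,m\}^2$ into nonempty classes $E_1,E_2,\dots$, together with a choice of *pinned* variables among $x_1,\dots,x_m,y_1,\dots,y_m$. A *solution* is an integer assignment in which all pinned variables equal $1$ and

$$
\sum_{(i,l)\in E_q}x_iy_l=0\qquad\text{for every }q. \tag{1}
$$

**Lemma 7.** *For every computable $\beta$ there is a constant $C$ with the following property. For each $a\ge1$, some solvable pinned system of order at most $Ca$ has $\max_i|x_i|\ge\beta(a)$ in every solution.*

*Proof.* Take the equation $p(a,b,z)=0$ from (T1), with $b$ and $z$ unknown. Name every intermediate value in its evaluation, and build $a$ and the coefficients by adding ones. This gives an equivalent system of $O(a)$ equations of the forms

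$$
u=1,\qquad u+v=0,\qquad u+v+w=0,\qquad uv=w.
$$

Two negations copy a variable, so we may assume that the variables within each equation are distinct. Treat all these variables as $x$-variables, and pin those required to equal $1$.

Multiply each additive equation by a new pinned $y$-variable. For each equation $uv=w$, introduce a new pinned $x$-variable $x'$, a new pinned $y$-variable $y'$, and a new unpinned $y$-variable $y''$. Replace the equation by

$$
vy'+x'y''=0,\qquad uy''+wy'=0.
$$

These say that $y''=-v$ and $w=uv$. No monomial has been used twice.

Finally, add an unpinned slack $x$-variable, and pad with unused variables so that both families have the same size $m$. Put all unused pairs $(i,l)$ into one last class. The left sides of (1) sum to $(\sum x_i)(\sum y_l)$. Choosing the slack so that $\sum x_i=0$ therefore makes the last equation follow from the others. The system is solvable, and every solution has $b=\beta(a)$. ∎

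**Lemma 8.** *Let $V\subset\mathbb R^F$ be a box and let $\Gamma:V\to\mathbb R^F$ be continuous with $0\notin\Gamma(\partial V)$. Then $|\deg(\Gamma,V,0)|\le\operatorname{pc}(\Gamma)$.*

*Proof.* Suppose $\Gamma$ is described by $P$ distinct affine maps. Choose a value near $0$ that avoids the images of the singular ones, and also avoids the image of every set on which two of them agree. Only a null set is excluded. This value has at most $P$ preimages. Near each of them, $\Gamma$ equals a single invertible affine map, so its local degree is $\pm1$. ∎

### 5.2 Proof of Theorem 2

#### 5.2.1 Comments on the Method of Proof

We fold a cube into three parallel sheets. The middle sheet winds $x_i$ times around the upper sheet along a plane $S_i$, and $y_l$ times around the lower sheet along a transverse plane $T_l$. Where the planes meet, they create an obstruction of size $x_iy_l$. We pinch the sheets together along graphs that allow the obstructions within each class $E_q$ to cancel.

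The unpinned windings can have arbitrarily small amplitude, so they cost nothing in the $C^r$ norm. An approximant may choose different windings, but a count of triple points shows that these must still satisfy (1).

#### 5.2.2 The Three Sheets

Write $F=3k+1+j$ with $k\ge2$ and $j\in\{0,1,2\}$, and put $d_0=2k+j$. The hypothesis $2F<3(d+1)$ is equivalent to $d\ge d_0$. Use coordinates

$$
(z,w,v)\in\mathbb R^{2k}\times\mathbb R^j\times\mathbb R^{k+1},\qquad z=(s,t)\in\mathbb R^k\times\mathbb R^k.
$$

The last coordinate of $v$ is the *height*, and $e$ is the corresponding unit vector. The projection $\pi:\mathbb R^F\to\mathbb R^{F-1}$ deletes the height.

Fix a pinned system of order $m$. Set

$$
R=m^2+5,\qquad Q=[-R,R]^{2k},\qquad W=[-1,1]^j,\qquad \delta=10^{-3}.
$$

Let $p_i=(i,0,\dots,0)\in\mathbb R^k$. For $1\le i,l\le m$, let $S_i=\{p_i\}\times\mathbb R^k$ and $T_l=\mathbb R^k\times\{p_l\}$. Denote their unions by $S$ and $T$.

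Define $B_q\subset\mathbb R^{2k}$ as the union, over $(i,l)\in E_q$, of the polygonal paths

$$
(i,l,0,0)\to(i,l,q,0)\to(i,l,q,1)\to(0,l,q,1)\to(0,0,q,1).
$$

The displayed coordinates are $(s_1,t_1,s_2,t_2)$, and all others are zero. Each $B_q$ is a connected graph in the unit grid that contains $(p_i,p_l)$ for $(i,l)\in E_q$. The graphs are disjoint, since $q$ is determined by $(s_1,t_1)$ when $t_2<1$ and by $s_2$ when $t_2=1$. Their union $B$ lies in $[0,m^2]^{2k}$.

Choose smooth functions with values in $[0,1]$ as follows.

- On $\mathbb R^k$, let $\chi(u)=1$ for $\|u\|\le1/40$ and $\chi(u)=0$ for $\|u\|\ge1/20$.
- On $\mathbb R^{2k}$, let $\lambda=0$ on $N_{1/10}(B)$ and $\lambda=1$ outside $N_{1/5}(B)$.

We obtain $\lambda$ by mollifying an indicator function with a fixed kernel. Its derivatives are then bounded independently of the system.

Given smooth maps $X_i,Y_l:\mathbb R^k\to\mathbb R^k$, put

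$$
\alpha_+(s)=\sum_i\chi(s-p_i)\,\big(X_i(s-p_i),\,2\big),\qquad
\alpha_-(t)=\sum_l\chi(t-p_l)\,\big(Y_l(t-p_l),\,-2\big).
$$

Write $\bar\alpha_\pm$ for the case where $X_i,Y_l$ are the identity at pinned variables and zero at all others. Define three maps on $Q\times W$ by

$$
f_\pm(z,w)=\big(z,w,\pm\lambda(z)e\big),\qquad
f_0(z,w)=\big(z,w,\lambda(z)(\bar\alpha_+(s)+\bar\alpha_-(t))\big).
$$

These sheets depend on the system but not on a solution. Their images intersect.

#### 5.2.3 From a Solution to an Embedding

**Lemma 9.** *Suppose the system is solvable. There is a smooth embedding $g:I^{d_0}\to\mathbb R^F$ with $\|g\|_{C^r}\le CR^r$, where $C$ depends only on $r$ and $F$, having the following property. Its restrictions to the slabs with first coordinate in $[0,\frac15]$, $[\frac25,\frac35]$ and $[\frac45,1]$ are affine reparameterizations of maps within $\delta/2$ of $f_0$, $f_+$ and $f_-$, respectively.*

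*Proof.* **Step 1: Realizing the integers.** Let $(x,y)$ be a solution. At pinned variables, take $X_i$ and $Y_l$ to be the identity. At the others, choose smooth maps of degrees $x_i$ and $y_l$ with no zeros away from the origin. Powers of $u_1\pm\sqrt{-1}\,u_2$ in the first two coordinates, with the identity in the remaining coordinates, provide such maps. Scale these maps down until $\alpha_\pm$ are as $C^r$-close to $\bar\alpha_\pm$ as we wish.

Let $\mathcal Y=\mathbb R^{k+1}\setminus\{e,-e\}$, based at $0$. It is simply connected because $k\ge2$. The map $\alpha_+$ takes values in the closed upper half-space. It misses $e$, since $X_i\ne0$ where $\chi=1/2$. It also vanishes on the boundary of the cube $A_i=N_{1/20}(p_i)$.

The $k$-th homotopy group of the punctured half-space is $\mathbb Z$, detected by intersection with the vertical ray above $e$. Hence $\alpha_+|_{A_i}$ represents $x_i\iota_+$ for a fixed class $\iota_+\in\pi_k(\mathcal Y)$. Likewise, $\alpha_-|_{A_l}$ represents $y_l\iota_-$.

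**Step 2: Cancelling the obstructions.** Put $G_0(s,t)=\alpha_+(s)+\alpha_-(t)$. Outside the interiors of the boxes $A_i\times A_l$, one summand vanishes, so $G_0$ takes values in $\mathcal Y$. By the definition and bilinearity of the Whitehead product, its restriction to $\partial(A_i\times A_l)$ represents

$$
[x_i\iota_+,\,y_l\iota_-]=x_iy_l\,[\iota_+,\iota_-]\in\pi_{2k-1}(\mathcal Y).
$$

The boxes indexed by $E_q$ lie in the connected open set $\operatorname{int}N_{1/10}(B_q)$. Join them there by arcs in a tree pattern and take a regular neighbourhood. This gives a PL ball $D_q$ containing those boxes and no others.

The class of $G_0|_{\partial D_q}$ is the sum of the classes on the enclosed box boundaries. It is zero by (1). We can therefore redefine $G_0$ inside each $D_q$ to take values in $\mathcal Y$. Smoothing gives a smooth map $G:\mathbb R^{2k}\to\mathcal Y$ that equals $G_0$ outside $N_{1/10}(B)$.

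**Step 3: Controlling derivatives.** For small $\eta>0$, put $\lambda_\eta=\lambda+\eta(1-\lambda)>0$. The graphs

$$
g_\pm=(z,w,\pm\lambda_\eta e),\qquad g_0=(z,w,\lambda_\eta G)
$$

are pairwise disjoint. Since $\lambda$ vanishes wherever $G\ne G_0$,

$$
\lambda_\eta G=\lambda G_0+\eta(1-\lambda)G.
$$

We choose $\eta$ after $G$. Thus we can arrange that $g_0,g_+,g_-$ are within $\delta/2$ of $f_0,f_+,f_-$ in $C^r$, however large the solution is.

**Step 4: Joining the sheets.** Fix a smooth embedded arc $\gamma=(\gamma_1,\gamma_2):[0,5]\to\mathbb R^2$ with

$$
\gamma(u)=(1-2u,0)\ \text{on }[0,1],\quad (2u-5,1)\ \text{on }[2,3],\quad (9-2u,-1)\ \text{on }[4,5],
$$

and with $\gamma_1<-1$ on $(1,2)$ and $\gamma_1>1$ on $(3,4)$.

Define $g$ on $[0,5]\times[-R,R]^{2k-1}\times W$ by setting $s_1=R\gamma_1(u)$ and leaving the other coordinates of $(z,w)$ unchanged. On the three straight parts use $g_0$, $g_+$ and $g_-$, in that order. On the turns use

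$$
v=(1-\gamma_2)\alpha_-(t)+\gamma_2e\quad(1\le u\le2),\qquad v=\gamma_2e\quad(3\le u\le4).
$$

Near $|s_1|=R$ we have $\lambda=1$ and $\alpha_+=0$, so the formulas join smoothly. With the other coordinates fixed, each turn is $\gamma$ followed by an injective affine map, because $\alpha_-(t)\ne e$. The open turns lie in $s_1<-R$ and $s_1>R$, respectively. Hence $g$ is an embedding. Rescaling its domain affinely to $I^{d_0}$ gives the bound $CR^r$. ∎

#### 5.2.4 From an Approximant to a Solution

**Lemma 10.** *Let $\psi_0,\psi_+,\psi_-:Q\times W\to\mathbb R^F$ be continuous maps with pairwise disjoint images and $\|\psi_a-f_a\|_\infty<\delta$. Then the system has a solution with $|x_i|\le\operatorname{pc}(\psi_0)\operatorname{pc}(\psi_+)$ for all $i$.*

*Proof.* Restrict $\psi_0$ to $w=0$, so that its domain is $Q$. Write $N=N_{1/4}$.

**Step 1: Crossings.** A *crossing* of sheets $a$ and $b$ is a pair of parameters at which $\pi\psi_a=\pi\psi_b$. The two parameters differ by less than $2\delta$. Their heights are unequal, by disjointness. Call the crossing *reversed* if its height order disagrees with the order $-<0<+$.

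Away from $N_{1/5}(B)$, the heights of $f_\pm$ are $\pm1$. The height of $f_0$ is at most $0$ away from $N_{1/20}(S)$, and at least $0$ away from $N_{1/20}(T)$. Consequently:

- at a reversed crossing of $0$ and $+$, the parameter of sheet $0$ lies in $N(S\cup B)$;
- at a reversed crossing of $0$ and $-$, it lies in $N(T\cup B)$;
- at a reversed crossing of $+$ and $-$, both $z$-parameters lie in the same $N(B_q)$.

**Step 2: Defining the integers.** Let $t^*=(-2,0,\dots,0)\in\mathbb R^k$. Consider

$$
\Gamma_i(s,z',w',\tau)=\psi_0(s,t^*)-\psi_+(z',w')-\tau e
$$

on the $F$-dimensional box

$$
\|s-p_i\|\le\tfrac12,\qquad\|z'-(p_i,t^*)\|\le1,\qquad w'\in W,\qquad0\le\tau\le3.
$$

Here $\lambda=1$ at both $(s,t^*)$ and $z'$. Disjointness excludes zeros with $\tau=0$, so every zero is a reversed crossing. Step 1 then excludes zeros on the faces corresponding to $s$, $z'$ and $w'$. The height difference is less than $3$, which excludes the remaining face. Define $x_i$ as the degree of $\Gamma_i$ at $0$. Lemma 8 gives the stated bound on $|x_i|$.

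Suppose the variable with index $i$ is pinned, and put $u=s-p_i$. On this box,

$$
\bar\alpha_+(s)-e=\big(\chi(u)u,\ 2\chi(u)-1\big).
$$

If $|2\chi-1|\le1/2$, then $\chi\ge1/4$ and $\|u\|>1/40$. So this vector always has norm at least $1/160>2\delta$. The straight homotopy from $(\psi_0,\psi_+)$ to $(f_0,f_+)$ therefore creates no zero on the face $\tau=0$. It creates none on the other faces, for the reasons above.

For $(f_0,f_+)$ there is exactly one zero, at $u=0$ and $\tau=1$. It is nondegenerate, with a sign independent of $i$. Thus all pinned $x_i$ have a common value $\pm1$.

Define $y_l$ symmetrically, exchanging $s$ with $t$, sheet $+$ with sheet $-$, and $e$ with $-e$. After changing the sign of all $x_i$ or all $y_l$ if necessary, every pinned variable equals $1$. It remains to prove (1).

**Step 3: The crossing cycles.** Sufficiently small perturbations preserve disjointness, the $\delta$-bounds and the degrees. Smooth the three maps and translate $\psi_\pm$ by small generic vectors. By Sard's theorem, we may assume that $0$ is a regular value of each $\pi\psi_a-\pi\psi_b$, and of

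$$
\Theta=(\pi\psi_0-\pi\psi_+,\ \pi\psi_0-\pi\psi_-),
$$

where each sheet has its own parameter.

Away from the domain boundaries, the crossings of sheet $0$ with either other sheet form oriented $k$-manifolds. The crossings of $+$ with $-$ form an oriented $(k+j)$-manifold. In each, the reversed crossings form an open and closed subset.

The zeros of $\Theta$ are isolated, because

$$
2k+2d_0=2(F-1).
$$

Call them *triple points*, and give each the sign of the Jacobian of $\Theta$. A triple point is an intersection of two crossing manifolds inside any one of the three sheets. Its intersection sign there equals the Jacobian sign, up to a factor depending only on the dimensions and the chosen sheet. Indeed, the corresponding linearized systems differ by fixed row and column operations.

Let $\Omega=(-R+1,R-1)^{2k}$. The reversed crossings of $0$ and $+$ lying over $\Omega$ map properly to it. They define a class

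$$
\xi\in H_k^{BM}\big(N(S\cup B)\cap\Omega\big).
$$

Collapsing $[a-\frac14,a+\frac14]$ to $a$, for each integer $a$ and in each coordinate, identifies this group with $H_k^{BM}((S\cup B)\cap\Omega)$. Since $B$ is a graph and $k\ge2$, the group is free on the classes $[S_i]$.

The coefficient of $[S_i]$ in $\xi$ is its intersection number with the cube $\{\|s-p_i\|\le\frac12\}\times\{t^*\}$. Up to a common sign, this is the degree of $\Gamma_i$. The same reasoning applies to the class $\zeta$ of reversed crossings of $0$ and $-$, carried by $N(T\cup B)$. Therefore

$$
\xi=\pm\sum_ix_i[S_i],\qquad\zeta=\pm\sum_ly_l[T_l].
$$

We have $N(S\cup B)\cap N(T\cup B)=N(B)$, whose components are the sets $N(B_q)$. By (T4),

$$
\pm\sum_{(i,l)\in E_q}x_iy_l=t_q(+,0,-). \tag{2}
$$

Here $t_q(a,b,c)$ is the signed number of triple points whose heights increase in the order $a,b,c$ and whose $z$-parameter on sheet $+$ lies in $N(B_q)$.

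**Step 4: The triple point count vanishes.** Let $M_q$ be the manifold of reversed crossings of $+$ and $-$ over $N(B_q)$, and put $W'=(-\frac12,\frac12)^j$. In the part $\Omega\times W'$ of either sheet $+$ or sheet $-$, it defines a $(k+j)$-cycle carried by

$$
A=[-1,m^2+1]^{2k}\times W'.
$$

This cycle is null-homologous in $A$, since

$$
H^{BM}_{k+j}(A)\cong H_k\big([-1,m^2+1]^{2k}\big)=0.
$$

In the same sheet, the crossings at which sheet $0$ is higher define a $k$-cycle carried by $A'=\Omega\times[-2\delta,2\delta]^j$. The set $A\cap A'$ is compact. By (T4), the two cycles have intersection number zero.

In sheet $+$, these intersections are the triple points at which $+$ is below both other sheets. In sheet $-$, they are those at which $+$ is below $-$ and $-$ is below $0$. Hence

$$
t_q(+,0,-)+t_q(+,-,0)=0,\qquad t_q(+,-,0)=0.
$$

Thus $t_q(+,0,-)=0$, and (2) gives (1). ∎

#### 5.2.5 Completion of the Proof

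Given $\beta$, define the computable function

$$
\tilde\beta(a)=1+\max_{n<2^{a+1}}\beta(n)^2.
$$

For $n\ge2$, apply Lemma 7 to $\tilde\beta$ with $a=\lfloor\log_2n\rfloor$. The resulting system has order $O(\log n)$. Let $g$ be the embedding from Lemma 9. Choose $\Lambda=O((\log n)^{2r})$ so that

$$
\phi_0=(g-g(0))/\Lambda
$$

has all partial derivatives of order at most $r$ bounded by $1/(2F)$.

The cube is contractible, so $\phi_0$ has a smooth normal frame $\nu_1,\dots,\nu_{F-d_0}$. Orient it positively. For sufficiently small $\eta>0$, the map

$$
(x,u)\mapsto\phi_0(x)+\eta\sum_bu_b\nu_b(x)
$$

is an orientation-preserving embedding of $I^F$, with derivatives of order at most $r$ bounded by $1/F$. By the disc theorem (Hirsch, 1976, Chapter 8, Theorem 3.1), it extends to a diffeomorphism $\Phi$ of $\mathbb R^F$ isotopic to the identity. Let $\phi=\Phi(\cdot,0)$ on $I^d$. Then $\phi\in\mathcal E_{d,F}$, and statements 1 and 2 hold.

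Let $\psi$ be continuous, coarsely injective and within $2/n$ of $\phi$. Restrict $\Lambda\psi+g(0)$ to $I^{d_0}\times\{0\}$. For large $n$, it is within $2\Lambda/n<\delta/2$ of $g$. The three slabs in Lemma 9 are at mutual distance at least $1/5$, so their images are disjoint. Lemmas 10 and 7 now give a solution with

$$
\operatorname{pc}(\psi)^2\ge\max_i|x_i|\ge\tilde\beta(a)>\beta(n)^2.
$$

This proves statement 3. ∎

### 5.3 Proof of Theorem 3

The hypothesis implies $F\ge d+2$. For continuous $f:I^d\to\mathbb R^F$, put $\Delta f(x,y)=f(x)-f(y)$ and

$$
\operatorname{def}(f)=\inf_H\|H-\Delta f\|_\infty.
$$

The infimum is over continuous maps $H$ that satisfy $H(y,x)=-H(x,y)$ and vanish only on the diagonal. The function $\operatorname{def}$ is 2-Lipschitz and vanishes on injections. Each such $H$ gives an isovariant map

$$
\tfrac12\big(f(x)+f(y)+H(x,y),\ f(x)+f(y)-H(x,y)\big).
$$

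By (T2), $\operatorname{def}(f)=0$ therefore implies that $f$ is a uniform limit of PL embeddings. These can be made rational by perturbing their vertices and vertex images.

**Step 1: A decidable test.** Given a rational PL map $f$ and a rational $\tau>0$, compute a rational $\rho\in(0,1)$ such that $\|\Delta f\|<\tau$ whenever $\|x-y\|\le\rho$. Set

$$
X=\{\|x-y\|\ge\rho\},\qquad A=\{\|\Delta f\|\ge\tau\}\subseteq X.
$$

Say that $f$ *passes at level $\tau$* if $\Delta f|_A$ extends equivariantly to a map $X\to\mathbb R^F\setminus\{0\}$. Both sets are rational polyhedra, and $\dim X\le2d\le2F-3$. After equivariant triangulation and simplicial approximation, (T3) decides this test.

If $\operatorname{def}(f)<\tau$, then $f$ passes. Indeed, some $H$ is linearly homotopic to $\Delta f$ on $A$ through nonvanishing maps, and equivariant homotopy extension applies.

If $f$ passes, then $\operatorname{def}(f)\le2\tau$. To see this, take an extension and truncate its norm at $\tau$ on $X\setminus A$. The result is continuous, because $\|\Delta f\|=\tau$ on the frontier of $A$.

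It remains to extend this map towards the diagonal. The set $\{0<\|x-y\|\le\rho\}$ retracts equivariantly onto $\{\|x-y\|=\rho\}$: stretch the pair about its midpoint, then translate it minimally in each coordinate to fit in the cube. Compose with this retraction, multiply by $\|x-y\|/\rho$, and take the value $0$ on the diagonal. The resulting $H$ equals $\Delta f$ on $A$. Elsewhere, both have norm at most $\tau$.

**Step 2: A finite list of candidates.** Let $\mathcal K_\nu$ consist of the interpolants of mesh $1/\nu$ whose vertex values lie in $\nu^{-1}\mathbb Z^F$, vanish at $0$, and are 1-Lipschitz on the grid. This is a computable finite set of $d$-Lipschitz maps. Let $\mathcal L_\nu$ be the subset that passes at level $5/\nu$.

Let $\phi$ be a 1-Lipschitz injection with $\phi(0)=0$. Rounding its grid values down gives some $f\in\mathcal K_\nu$ within $2/\nu$ of $\phi$. Then $\operatorname{def}(f)\le4/\nu$, so $f\in\mathcal L_\nu$.

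**Step 3: Termination.** We claim that, for some $\nu\ge4n$, every member of $\mathcal L_\nu$ is at distance less than $1/(2n)$ from a rational PL embedding. Otherwise, choose a counterexample $f_\nu$ for every such $\nu$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to some $f$. Since $\operatorname{def}(f_\nu)\le10/\nu$, we have $\operatorname{def}(f)=0$. A rational PL embedding within $1/(4n)$ of $f$ then gives a contradiction.

Injectivity of rational PL maps is decidable, and their distances are computable. Search simultaneously over $\nu\ge4n$ and finite lists of rational PL embeddings until the claim is witnessed. The search terminates, and its output has error at most $2/\nu+1/(2n)\le1/n$. ∎

### 5.4 Proof of Proposition 4

Suppose first that $F\ge2d+1$. Take the interpolant of mesh $1/(2n)$ and move its vertex images by less than $1/(2n)$ into general position. Any $2d+2$ of them are then affinely independent, so the map is injective.

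For the lower bound we use a telescope of double covers, following an idea of Freedman and Krushkal (2014). Write $F=7+2a+j$ with $j\in\{0,1\}$. Then $F<2d$ means $d\ge4+a+j$. By the normal thickening in Section 5.2.5, it suffices to treat $d=4+a+j$.

**Step 1: The telescope.** Let $D=[-1,1]^2\times\{0\}\subset\mathbb R^3$ and $C=\partial D$. Take a PL Möbius band in $\mathbb R^3\times\{0\}$ with core $C$ and unknotted boundary. Attach the trace, in $\mathbb R^3\times[0,1]$, of a PL isotopy carrying that boundary to $C$. Stack $m$ translates of this block and attach $C\times[-1,0]$.

The resulting polyhedron $Z\subset\mathbb R^4$ deformation retracts onto $C\times\{-1\}$, and

$$
[C\times\{m\}]=\pm2^m[C\times\{-1\}]\quad\text{in }H_1(Z). \tag{3}
$$

By periodicity, there is $\rho\in(0,1/10)$, independent of $m$, such that $N_\rho(Z)$ retracts onto $Z$ while moving points less than $1/10$.

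**Step 2: The embedding.** Choose a smooth $h:\mathbb R^4\to[-1,1]$ that equals $-1$ on $Z$ and $1$ outside $N_\rho(Z)$, with Lipschitz constant independent of $m$.

Composing the two retractions gives a map $N_\rho(Z)\to C$. We may take it to be within $1/10$ of $(z_1,z_2)$ where $z_4\le-1/4$. Interpolating, extending and smoothing gives $V_0:\mathbb R^4\to\mathbb R^2$ with no zeros on $N_\rho(Z)$ and with $V_0=(z_1,z_2)$ for $z_4\le-1/2$.

Let $\mu(z_4)$ be a smooth cutoff equal to $1$ for $z_4\le-3/4$ and to $0$ for $z_4\ge-1/2$. Put $V=(\mu+\eta(1-\mu))V_0$. The map

$$
v(z,u,w)=(V(z),u,h(z)),\qquad(u,w)\in[-1,1]^a\times[-1,1]^j,
$$

never vanishes.

Let $z$ range over a box containing $N_2(Z)$, with three bounded sides and one side of length $O(m)$. Join the graphs of $0$ and $v$ using $\gamma|_{[0,3]}$ from Lemma 9: take $z_1$ proportional to $\gamma_1$ and the last coordinates equal to $\gamma_2v$. For small $\eta$, this gives a smooth embedding of $I^d$ with Lipschitz constant $O(m)$.

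**Step 3: Counting crossings.** Take an injective approximant with $P$ pieces, within a small constant distance independent of $m$. Restrict its second sheet, which approximates the graph of $v$, to $w=0$. As in Lemma 10, the crossings at which this sheet is higher define a Borel–Moore 2-cycle in a slightly smaller open $z$-box. The projection is proper because crossings force $u$ to be near $0$. The cycle misses $Z$, where $h=-1$.

Its intersection numbers with $D\times\{-1\}$ and $D\times\{m\}$ are degrees of the kind used in Lemma 10. They therefore have absolute value at most $P^2$.

Over $D\times\{-1\}$ we have $v=(z_1,z_2,u,h)$, with $h=1$ when $\|(z_1,z_2)\|\le1/2$. Thus $\|v\|\ge1/2$ there, and the straight homotopy to the target shows that the first number is $\pm1$.

By (3), the chain $D\times\{m\}\mp2^mD\times\{-1\}$ can be closed up by a chain in $Z$. The resulting cycle bounds in the box, so the second number is $\pm2^m$. Hence $P^2\ge2^m$. Normalizing the embedding to lie in $\mathcal E_{d,F}$ and taking $m=\lfloor c'n\rfloor$, for a small constant $c'>0$, completes the proof. ∎

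### 5.5 Proofs of Corollaries 5 and 6

*Proof of Corollary 5.* The function $\|\Psi_J(\theta,x)-\Psi_J(\theta,x')\|$ is computable and positive on the compact rational polyhedron where $\|x-x'\|\ge1/5$. We can therefore compute a positive lower bound $\rho_J$ for it.

Using the moduli of continuity, compute a mesh on which every model of size $J\le\beta(n)$ is within $\min\{\rho_J/3,1/n\}$ of its interpolant. These interpolants are coarsely injective and have at most $\beta'(n)$ pieces, for a computable $\beta'$. Theorem 2 applied to $\beta'$ proves statement 1.

For statement 2, run the algorithm of Theorem 3 at accuracy $1/(2n)$. For each listed embedding, search for a model with rational parameters at distance less than $1/(2n)$. Universality guarantees that every search terminates. The largest size found is the required computable bound. ∎

*Proof of Corollary 6.* Suppose $\psi$ is $L$-bi-Lipschitz, where $L=\beta(n)\ge1$. Its interpolant of mesh $1/\nu$, with $\nu=11L^2n$, is within $1/(11Ln)$ of $\psi$. Since $\psi$ separates inputs at distance at least $1/5$ by at least $1/(5L)$, the interpolant is coarsely injective. It has at most $d!\,\nu^d$ pieces. Theorem 2 applied to this computable bound proves statement 1.

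For statement 2, apply Theorem 2 to $2^\beta$ and sample the resulting $\phi$ on the grid of mesh $1/(2n^2)$. Any $n$-Lipschitz map interpolating these samples is within $(n+1)/(2n^2)\le1/n$ of $\phi$. If it is injective, it has more than $2^{\beta(n)}$ pieces, so a ReLU network computing it has more than $\beta(n)$ neurons. ∎
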